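# Risk-Seeking Control as Inference under Partial Observation in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive control as inference (RCaI) selects the policy whose trajectory distribution is closest to the optimality posterior in Rényi divergence of order $1+\eta$. We ask how hard this policy is to compute when the state is hidden, and we show that the answer changes at $\eta=0$. For each fixed $\eta\in(-1,0)$, a randomized algorithm finds an $\varepsilon$-optimal history-dependent policy for every finite partially observed model in time $N^{O(\log\log N)}$. Here $N$ is the sum of the horizon, the numbers of states, actions and observations, and $1/\varepsilon$. No observability, mixing or discounting is assumed. For every $\eta\ge0$, which includes maximum entropy control, the same problem is PSPACE-hard. The algorithm compresses the value function after each Bellman backup, using two policy updates whose convergence rates do not depend on the horizon. It also solves Rényi entropy regularized control for every $\eta<0$ and approximates the long-run average cost.

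## 1 Introduction

A controller that cannot see the state must base its decisions on the whole history of inputs and observations. This makes partially observed Markov decision processes (POMDPs) much harder than fully observed ones. Finite-horizon planning is PSPACE-complete [1], and the optimal long-run average cost cannot be approximated by any algorithm [2].

Control as inference treats planning as the approximation of a posterior distribution over trajectories [3]. With the Kullback–Leibler (KL) divergence, it leads to maximum entropy (MaxEnt) control. Ito and Kashima [4] used the Rényi divergence of order $1+\eta$ instead. They showed that the resulting problem, RCaI, is exponential-utility control with a log-probability (LP) regularizer, and they solved it for observed states by a soft Bellman equation. They also showed that the optimal policy tends to the exact posterior policy as $\eta\searrow-1$.

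For hidden states, this interpolation joins two very different problems. At $\eta=-1$ the policy comes from inference in a hidden Markov model, which takes polynomial time. At $\eta=0$ we have a MaxEnt POMDP, which is as hard as an ordinary one. At which order of the divergence does inference become as hard as control? The Bellman equation is nonlinear as soon as $\eta>-1$, so one might expect hardness to start there. We prove that it starts only at the KL divergence.

**Contributions**

1. For every fixed $\eta\in(-1,0)$, we solve RCaI for arbitrary finite POMDPs to accuracy $\varepsilon$ in time $N^{O(\log\log N)}$ (Theorem 3). The algorithm approximates the value function at all information states simultaneously. It also approximates the long-run average cost (Corollary 7).
2. We show that the value function can be rebuilt after each backup without growth in its size or its error (Proposition 6). The reason is that the optimal policy at any information state is only $O(\log\log N)$ updates away from one reference policy, and one sampling distribution serves for all these updates (Lemmas 4 and 5).
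3. We show that the two regularizers in [4] define the same problem after a change of variables when $\eta<1$ (Proposition 2), so the algorithm covers both. We also show that the problem becomes hard if we drop risk seeking, drop the regularizer, or ask for exponentially small error (Proposition 8).

**Related work**

Known quasi-polynomial planners for POMDPs restrict the model. Golowich, Moitra and Rohatgi [5] assume observability, and Dobson, Jog and Shiu [6] treat decodable models. Those results concern the ordinary expected cost, so they neither imply nor follow from ours. We restrict the objective and allow every model. For this objective, we know of no earlier subexponential algorithm.

The information state for exponential costs is classical [7]. Sinha, Geist and Mahajan [8] use risk seeking to reach better local optima in decentralized POMDPs, without a guarantee of global optimality. The planners in [9, 10] exploit entropy regularization through nested simulation, with guarantees for a fixed discount factor. Chen and Goldberg [11] simulate a small number of global iterations by nested sampling in optimal stopping, and we use the same principle.

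For linear recursions, a rough value function can be corrected in polynomial time [12, 13], and flat sums of powers of linear forms can be sparsified [14]. Our recursion alternates $\ell_1$ and $\ell_q$ norms through the whole horizon, so these results do not apply to it. We borrow from the counting algorithm for automata in [15] the idea of storing samples at each time step and using them to generate the next set of samples.

Our first update is of expectation–maximization (EM) type [16, 17], and its analysis follows the KL argument of Arimoto [18]. The second is the soft policy improvement of [4, Section 4.2]. Its local quadratic convergence is known for discounted MaxEnt control, with constants that depend on the effective horizon [19]. We need constants that do not.

**Notation**

The Rényi divergence of order $a$ is $D_a$, and $D_1$ is the KL divergence. As in [4], the Rényi entropy is $\mathcal H_a(p):=\frac1{a(1-a)}\log\sum_up(u)^a$. Vectors indexed by states are row vectors unless stated otherwise, $e_x$ is a unit vector, and inequalities between vectors are entrywise. A function on $\mathbb R^n_{\ge0}$ is *sublinear* if it is positively homogeneous and subadditive. Constants in $O(\cdot)$ depend only on $\eta$.

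## 2 RCaI under partial observation

Let $\mathbb X,\mathbb U,\mathbb Y$ be finite sets of states, actions and observations, and put $n:=|\mathbb X|$. A model consists of a horizon $T$, an initial distribution $p_0$, kernels $p_t(x_{t+1},y_{t+1}|x_t,u_t)$, and real costs $c_t(x,u)$ and $c_T(x)$. A policy draws $u_t$ from $\pi(\cdot|h_t)$, where $h_t:=(u_0,y_1,\dots,u_{t-1},y_t)$.

Write $P(\tau):=p_0(x_0)\prod_tp_t(x_{t+1},y_{t+1}|x_t,u_t)$, and let $C(\tau)$ be the total cost of a trajectory $\tau$. The optimality posterior is $p(\tau|\mathcal O)=P(\tau)e^{-C(\tau)}/\mathcal Z$, where $\mathcal Z$ normalizes. A policy generates the distribution $p^\pi(\tau)=P(\tau)\prod_t\pi(u_t|h_t)$. As in [4, Theorem 2], substitution gives $D_{1+\eta}(p^\pi\|p(\cdot|\mathcal O))=J(\pi)+\log\mathcal Z$ with

$$
J(\pi):=\frac1\eta\log\mathbb E_{p^\pi}\exp\Bigl(\eta C(\tau)+\eta\sum_{t=0}^{T-1}\log\pi(u_t|h_t)\Bigr).\tag{1}
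$$

For $\eta=0$, $J$ is the MaxEnt objective $\mathbb E_{p^\pi}[C+\sum_t\log\pi(u_t|h_t)]$. We write $J^*:=\min_\pi J(\pi)$.

Unless stated otherwise, we assume $\eta\in(-1,0)$ and set

$$
\alpha:=1+\eta\in(0,1),\qquad q:=-\frac1\eta=\frac1{1-\alpha}>1 .
$$

Define the matrices $M_t^{u,y}(x,x'):=e^{\eta c_t(x,u)}p_t(x',y|x,u)$ and the column vector $b(x):=e^{\eta c_T(x)}$. Let $M_h$ be the product of these matrices along a string $h$ of actions and observations. The vector $p_0M_h$ is the information state. Summing over the hidden states yields

$$
e^{\eta J(\pi)}=\sum_{h_T}\Bigl(\prod_{t=0}^{T-1}\pi(u_t|h_t)\Bigr)^{\alpha}p_0M_{h_T}b .\tag{2}
$$

Since $\eta<0$, we must maximize (2). By Hölder's inequality, $\max_\pi\sum_u\pi(u)^\alpha a_u=\|a\|_q$ for nonzero $a\ge0$, with maximizer $\pi(u)\propto a_u^q$. This suggests the recursion

$$
F_T(\sigma):=\sigma b,\qquad F_t(\sigma):=\Bigl[\sum_u\Bigl(\sum_yF_{t+1}(\sigma M_t^{u,y})\Bigr)^q\Bigr]^{1/q},\qquad\sigma\in\mathbb R^n_{\ge0}.\tag{3}
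$$

Backward induction, with the triangle inequality for $\|\cdot\|_q$, gives the partially observed form of the soft Bellman equation.

**Proposition 1.** *We have $J^*=-q\log F_0(p_0)$. An optimal policy is given at all reachable histories by*

$$
\pi^*(u|h_t)\propto\Bigl(\sum_yF_{t+1}(p_0M_{h_t}M_t^{u,y})\Bigr)^q.\tag{4}
$$

*Each $F_t$ is nondecreasing, sublinear, and positive at every $\sigma\ne0$.* ◇

The second problem in [4] replaces $\log\pi(u_t|h_t)$ in (1) by $-\mathcal H_{1-\eta}(\pi(\cdot|h_t))$. Denote its objective by $J^{\rm R}$. For $\eta<1$, $\eta\neq0$, put $\pi'(u|h)\propto\pi(u|h)^{1-\eta}$. This is a bijection of the set of policies, and

$$
\pi(u|h)\,e^{-\eta\mathcal H_{1-\eta}(\pi(\cdot|h))}=\frac{\pi(u|h)}{\bigl(\sum_{u'}\pi(u'|h)^{1-\eta}\bigr)^{1/(1-\eta)}}=\pi'(u|h)^{1/(1-\eta)} .
$$

Identity (2) holds for all $\eta>-1$, $\eta\ne0$. Comparing with it gives the following equivalence.

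**Proposition 2.** *Let $\eta<1$, $\eta\ne0$. Then $(1-\eta)J^{\rm R}(\pi)$ equals the objective (1) of $\pi'$ with risk parameter $\eta/(1-\eta)$ and costs $(1-\eta)c_t$. In particular, the range $\eta<0$ for $J^{\rm R}$ corresponds to the range $(-1,0)$ for $J$.* ◇

## 3 Planning in almost polynomial time

### 3.1 Main result

In statements about running time, $\eta$ is a fixed rational number and the model data are rational numbers written in binary. For an accuracy $\varepsilon\in(0,1]$, put

$$
N:=T+|\mathbb X|+|\mathbb U|+|\mathbb Y|+1/\varepsilon .
$$

**Theorem 3.** *Fix $\eta\in(-1,0)$. There is a randomized algorithm that, given any model and $\varepsilon\in(0,1]$, outputs a number $\widehat J$ and a policy $\widehat\pi$ such that, with probability at least $1-2^{-N}$,*

$$
|\widehat J-J^*|\le\varepsilon,\qquad J(\widehat\pi)\le J^*+\varepsilon .
$$

*Its running time is $N^{O(\log\log N)}$ times a polynomial in the bit length of the input. The same bound holds for evaluating $\widehat\pi(\cdot|h)$ at any history. The statement also holds for $J^{\rm R}$ with any fixed $\eta<0$.* ◇

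An *$\varepsilon$-sketch* of $F_t$ is a deterministic procedure $\widehat F_t$ such that

$$
e^{-\varepsilon}F_t(\sigma)\le\widehat F_t(\sigma)\le e^{\varepsilon}F_t(\sigma)\qquad\text{for all }\sigma\ge0.
$$

We construct sketches backward in time. Inserting $\widehat F_{t+1}$ into (3) gives a sketch of $F_t$, but it multiplies the evaluation cost by $|\mathbb U||\mathbb Y|$. We therefore use the later sketches only to draw and weight sample paths. The new sketch is computed from these stored paths and never calls another sketch.

### 3.2 Two policy updates with horizon-free rates

Fix $t<T$ and a vector $\sigma$ with positive entries. Consider the tree of strings $h=(u_t,y_{t+1},\dots,u_{s-1},y_s)$, $t\le s\le T$, with $M_h\neq0$. The root is the empty string. Strings with $s=T$ are *leaves*, and the others are *decision nodes*. A decision node $h$ has one child $hu$ for each action, called a *chance node*. The children of $hu$ are the strings $huy$ in the tree, and there is at least one. The tree does not depend on $\sigma$.

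For a policy $\pi$ on this tree with positive probabilities, define

$$
Z^\pi(\ell):=\sigma M_\ell b\ \text{ at leaves},\qquad Z^\pi(hu):=\sum_yZ^\pi(huy),\qquad Z^\pi(h):=\sum_u\pi(u|h)^\alpha Z^\pi(hu).
$$

Put $F(h):=F_s(\sigma M_h)$ and $F(hu):=\sum_yF(huy)$. Then $0<Z^\pi\le F$, with equality for $\pi^*(u|h):=(F(hu)/F(h))^q$.

Let $\mu^\pi$ be the Markov chain that descends the tree with transition probabilities

$$
\mu^\pi(u|h):=\frac{\pi(u|h)^\alpha Z^\pi(hu)}{Z^\pi(h)},\qquad\mu^\pi(y|hu):=\frac{Z^\pi(huy)}{Z^\pi(hu)} .
$$

For a leaf $\ell$ below a node $v$, let $\pi[\ell|v]$ be the product of the action probabilities on the path from $v$ to $\ell$. The chain started at $v$ ends at $\ell$ with probability

$$
\mu^\pi(\ell|v)=\pi[\ell|v]^\alpha F(\ell)/Z^\pi(v).\tag{5}
$$

Write $\mu^*:=\mu^{\pi^*}$. Since $q\alpha+1=q$, we have $\mu^*(u|h)=\pi^*(u|h)$.

We measure the error of a policy by

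$$
\Delta_v(\pi):=\mathbb E_{\mu^*(\cdot|v)}\log\frac{\pi^*[\ell|v]}{\pi[\ell|v]}=\mathbb E_{\mu^*(\cdot|v)}\sum_hD_1\bigl(\pi^*(\cdot|h)\,\|\,\pi(\cdot|h)\bigr),\qquad\Delta(\pi):=\max_v\Delta_v(\pi),
$$

where the sum runs over the decision nodes visited. The two updates are

$$
\pi^{\rm EM}(u|h)\propto\pi(u|h)^\alpha Z^\pi(hu),\qquad\pi^{\rm PI}(u|h)\propto Z^\pi(hu)^q.\tag{6}
$$

The first converges linearly from any starting point. The second converges quadratically near the optimum. Appendix A contains the proof.

**Lemma 4.** *For every positive policy $\pi$, the following hold.*

1. *$0\le\log(F(v)/Z^\pi(v))\le\alpha\Delta(\pi)$ at every node $v$.*
2. *$\Delta(\pi^{\rm EM})\le\alpha\Delta(\pi)$.*
3. *If $\Delta(\pi)\le1/q$, then $\Delta(\pi^{\rm PI})\le2q^2\Delta(\pi)^2$.* ◇

### 3.3 One sampling distribution for all information states

Suppose that $\varepsilon\le1/(4q^2T)$ and that $\varepsilon$-sketches $\widehat F_{t+1},\dots,\widehat F_T$ are available. One backup of $\widehat F_{t+1}$ gives $F_t(e_x)$ within a factor $e^\varepsilon$. Taking reciprocals, we obtain a *reference vector* $\sigma^\circ$ with

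$$
\tfrac12\le\sigma^\circ(x)F_t(e_x)\le2\qquad\text{for all }x .
$$

Let $\delta:=1/\lceil16n/\varepsilon\rceil$. Let $\mathcal G$ be the grid of the $\delta^{-n}$ vectors whose entrywise ratios to $\sigma^\circ$ lie in $\{\delta,2\delta,\dots,1\}$.

Given $\sigma\ne0$, put $r:=\max_x\sigma(x)/\sigma^\circ(x)$, and round $\sigma/r$ up to the nearest $\bar\sigma\in\mathcal G$. Then $\sigma/r\le\bar\sigma\le\sigma/r+\delta\sigma^\circ$. Monotonicity gives $F_t(\sigma/r)\ge1/2$, and sublinearity gives $F_t(\delta\sigma^\circ)\le2n\delta$. Hence

$$
F_t(\sigma)\le rF_t(\bar\sigma)\le(1+4n\delta)F_t(\sigma)\le e^{\varepsilon/4}F_t(\sigma).\tag{7}
$$

It therefore suffices to treat $\sigma\in\mathcal G$. This step depends on risk seeking: for $\eta>0$ the corresponding function is superadditive, and its values at the unit vectors do not bound it from above.

We next approximate the optimal chain of the reference vector. For a string $h$ that ends at time $s>t$, put $G(h):=\widehat F_s(\sigma^\circ M_h)$. At chance nodes put $G(hu):=\sum_yG(huy)$. Define a chain $\nu$ and a policy $\pi_0$ by

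$$
\nu(u|h)=\pi_0(u|h):=\frac{G(hu)^q}{\sum_{u'}G(hu')^q},\qquad\nu(y|hu):=\frac{G(huy)}{G(hu)} .
$$

Neither depends on $\sigma$. The next lemma, proved in Appendix B, shows that they suit every grid point.

**Lemma 5.** *Let $\sigma\in\mathcal G$, $\Delta_0:=1+q\log(1/\delta)$ and $a:=\delta^{q+1}/9$.*

1. *$\Delta(\pi_0)\le\Delta_0$.*
2. *Let $\pi$ be a positive policy with $\Delta(\pi)\le\Delta_0$, and let $v$ be a chance node. For $\ell\sim\nu(\cdot|v)$, set*
$$
W:=\frac{\pi[\ell|v]^\alpha\,\sigma M_\ell b}{\nu(\ell|v)\,G(v)} .
$$
*Then $\mathbb EW=Z^\pi(v)/G(v)\ge a$. Moreover, $\mathbb E[W-\min\{W,9\lambda\}]\le27\lambda^{-1/q}$ for all $\lambda\ge1$.* ◇

The formula for $\mathbb EW$ is exact even though $\nu$ comes from approximate sketches. This is why errors do not accumulate over time.

### 3.4 Construction of the sketch

Set

$$
K_1:=\lceil q\log(16q^2\Delta_0)\rceil,\quad K:=K_1+\lceil\log_2\log_2(1/\varepsilon)\rceil,\quad\xi:=\frac{\varepsilon}{8q^2T},\quad\lambda:=\Bigl(\frac{108}{a\xi}\Bigr)^q .
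$$

Since $\Delta_0=O(\log N)$, we have $K=O(\log\log N)$.

For each round $k=0,\dots,K$ and each chance node $v$, take $m$ independent leaves $\ell_1,\dots,\ell_m\sim\nu(\cdot|v)$, independently for different pairs $(k,v)$. The number $m$ is specified in Appendix C. For an input $\sigma\in\mathcal G$, define

$$
\widehat Z_k(v):=\frac1m\sum_{i=1}^m\min\Bigl\{\frac{\pi_k[\ell_i|v]^\alpha\,\sigma M_{\ell_i}b}{\nu(\ell_i|v)},\ 9\lambda G(v)\Bigr\},\tag{8}
$$

$$
\pi_{k+1}(u|h)\propto\begin{cases}\pi_k(u|h)^\alpha\,\widehat Z_k(hu),&k<K_1,\\[2pt] \widehat Z_k(hu)^q,&K_1\le k<K.\end{cases}\tag{9}
$$

The output is $(\sum_u\widehat Z_K(u)^q)^{1/q}$, where $u$ runs over the children of the root. For a general input $\sigma\ne0$, we define $\widehat F_t(\sigma)$ as $r$ times the output at $\bar\sigma$. We set $\widehat F_t(0):=0$.

The output depends on only a small part of the samples, and this part is the same for all $\sigma$. We draw and store only that part. Appendix C establishes the following result.

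**Proposition 6.** *Let $\varepsilon\le1/(4q^2T)$, $\zeta\in(0,1)$ and $N_1:=N+\log(1/\zeta)$. There is a bound $S=N_1^{O(\log\log N_1)}$, independent of $t$ and of the given sketches, with the following properties.*

1. *$\widehat F_t$ is built with at most $S$ operations and $S$ calls to $\widehat F_{t+1},\dots,\widehat F_T$.*
2. *$\widehat F_t$ is evaluated with at most $S$ operations and no calls to other sketches.*
3. *$\widehat F_t$ is an $\varepsilon$-sketch of $F_t$ with probability at least $1-\zeta$.* ◇

*Proof of Theorem 3.* Start with $\widehat F_T:=F_T$. Apply Proposition 6 for $t=T-1,\dots,0$ with accuracy $\varepsilon':=\varepsilon/(4q^2T)$ and $\zeta:=2^{-N-1}/T$. Then $N_1=O(N^2)$, and the total number of operations is at most $T(S+S^2)=N^{O(\log\log N)}$. With probability at least $1-2^{-N-1}$, every $\widehat F_t$ is an $\varepsilon'$-sketch.

On this event, $\widehat J:=-q\log\widehat F_0(p_0)$ has error at most $q\varepsilon'\le\varepsilon/4$. Define $\widehat\pi$ by (4) with $\widehat F_{t+1}$ in place of $F_{t+1}$. Then $\widehat\pi\ge e^{-2q\varepsilon'}\pi^*$ at all reachable histories. By (2),

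$$
J(\widehat\pi)\le J^*+2q^2T\varepsilon'=J^*+\varepsilon/2 .
$$

Appendix C.3 converts the operation count into bit complexity. The claim for $J^{\rm R}$ follows from Proposition 2. ∎

## 4 Long-run average cost and hardness results

### 4.1 Long-run average cost

Consider a time-invariant model with zero terminal cost, and let $J_T^*$ be its optimal cost for horizon $T$. Let $p_{\min}$ be the smallest positive initial or transition probability, and put

$$
B:=1+\max_{x,u}|c(x,u)|+\log|\mathbb U|+\log(1/p_{\min}).
$$

Appendix D gives an explicit convergence rate for $J_T^*/T$, without any irreducibility assumption.

**Corollary 7.** *Fix $\eta\in(-1,0)$. The limit $\bar J:=\lim_{T\to\infty}J_T^*/T$ exists, and*

$$
|J_T^*/T-\bar J|\le10qBn/\sqrt T .
$$

*Hence $\bar J$ can be approximated within $\varepsilon$ in randomized time $\bar N^{O(\log\log\bar N)}$ times a polynomial in the bit length, where $\bar N:=B+|\mathbb X|+|\mathbb U|+|\mathbb Y|+1/\varepsilon$.* ◇

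In contrast, the MaxEnt average cost inherits the uncomputability proved in [2]. The entropy term contributes at most $\log|\mathbb U|$ per step, which becomes negligible when the costs are scaled up.

### 4.2 Necessity of the assumptions

The next proposition adapts the hidden-clause construction of [1]. Its proof is in Appendix E.

**Proposition 8.** *The following hold with at most two actions and two observations.*

1. *For each fixed $\eta\ge0$, approximating $J^*$ within $1/3$ is PSPACE-hard.*
2. *For each fixed $\eta<0$, if the LP term is removed from (1), approximating the optimal cost to inverse-polynomial accuracy is NP-hard.*
3. *For each fixed $\eta\in(-1,0)$, approximating $J^*$ to exponentially small error is #P-hard.* ◇

Item 1 uses large costs written in binary, which Theorem 3 also allows. The two results therefore concern the same class of inputs and together cover every $\eta>-1$.

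## 5 Conclusions

Under partial observation, the order of the Rényi divergence determines the complexity of control as inference. Every fixed order in $(0,1)$ admits planning in time $N^{O(\log\log N)}$ for all finite models. Every order of at least one gives a PSPACE-hard problem.

This is a complexity result, and we have not implemented the algorithm. Its exponent is large and grows as $\eta\nearrow0$. The model must be known, and the guarantee concerns the risk-seeking objective rather than the expected cost. The factor $\log\log N$ is the number of policy updates stored in a sketch. We do not know whether it can be removed to give a fully polynomial algorithm.

## References

[1] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes", *Mathematics of Operations Research*, vol. 12, no. 3, 1987.

[2] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems", *Artificial Intelligence*, vol. 147, 2003.

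[3] S. Levine, "Reinforcement learning and control as probabilistic inference: Tutorial and review", arXiv:1805.00909, 2018.

[4] K. Ito and K. Kashima, "Risk-sensitive control as inference with Rényi divergence", in *NeurIPS*, 2024, arXiv:2411.01827.

[5] N. Golowich, A. Moitra, and D. Rohatgi, "Planning and learning in partially observable systems via filter stability", in *STOC*, 2023.

[6] O. Dobson, V. Jog, and C. H. M. Shiu, "Quasipolynomial-time planning for decodable POMDPs", arXiv:2611.09778, 2026.

[7] M. R. James, J. S. Baras, and R. J. Elliott, "Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems", *IEEE Transactions on Automatic Control*, vol. 39, no. 4, 1994.

[8] A. Sinha, M. Geist, and A. Mahajan, "Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence", arXiv:2604.09495, 2026.

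[9] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko, "Planning in entropy-regularized Markov decision processes and games", in *NeurIPS*, 2019.

[10] M. Meunier, C. Reisinger, and Y. Zhang, "Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo", arXiv:2503.21224, 2025.

[11] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping", arXiv:1807.02227, 2018.

[12] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains", *Information and Computation*, vol. 82, 1989.

[13] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster, "Taming imperfect process verifiers: A sampling perspective on backtracking", arXiv:2510.03149, 2025.

[14] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights", in *STOC*, 2015.

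[15] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros, "#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes", *Journal of the ACM*, vol. 68, no. 6, 2021.

[16] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning", *Neural Computation*, vol. 9, no. 2, 1997.

[17] K. Daudel, R. Douc, and F. Roueff, "Monotonic alpha-divergence minimisation for variational inference", arXiv:2103.05684, 2021.

[18] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels", *IEEE Transactions on Information Theory*, vol. 18, no. 1, 1972.

[19] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization", arXiv:2007.06558, 2020.

## A Proof of Lemma 4

By (5), at every node $v$,

$$
D_1\bigl(\mu^*(\cdot|v)\,\|\,\mu^\pi(\cdot|v)\bigr)+\log\frac{F(v)}{Z^\pi(v)}=\alpha\Delta_v(\pi),\tag{10}
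$$

where the divergence is between the distributions of the final leaf. Both terms on the left are nonnegative. This proves item 1.

By the chain rule, the divergence in (10) is the expected sum of the one-step divergences along the path. The action transitions of $\mu^*$ and $\mu^\pi$ are $\pi^*$ and $\pi^{\rm EM}$. The decision nodes therefore contribute exactly $\Delta_v(\pi^{\rm EM})$, and the chance nodes contribute a nonnegative amount. This proves item 2.

For item 3, put $R(v):=(Z^\pi(v)/F(v))^q$ and $\rho:=e^{-q\Delta(\pi)}$. By item 1, $\rho\le R\le1$. We claim that $R$ is a submartingale under $\mu^*$. At a decision node, Hölder's inequality gives

$$
R(h)\le\frac{\sum_uZ^\pi(hu)^q}{F(h)^q}=\sum_u\pi^*(u|h)R(hu).
$$

At a chance node, Jensen's inequality gives

$$
R(hu)=\Bigl(\sum_y\mu^*(y|hu)R(huy)^{1/q}\Bigr)^q\le\sum_y\mu^*(y|hu)R(huy).
$$

Let $\mathbb E_v$ and $\operatorname{Var}_v$ refer to one step of $\mu^*$ from $v$. Since $\mathbb E_vR\ge R(v)\ge\rho$,

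$$
\mathbb E_v(R-\rho)^2\ge\operatorname{Var}_vR+(R(v)-\rho)^2 .
$$

Telescoping shows that, from any starting node, the expected sum of these variances along the path is at most $(1-\rho)^2$.

Now $\pi^{\rm PI}(u|h)=\pi^*(u|h)R(hu)/\mathbb E_hR$. The second derivative of $-\log$ is at most $\rho^{-2}$ on $[\rho,1]$, so

$$
D_1\bigl(\pi^*(\cdot|h)\,\|\,\pi^{\rm PI}(\cdot|h)\bigr)=\log\mathbb E_hR-\mathbb E_h\log R\le\frac{\operatorname{Var}_hR}{2\rho^2}.
$$

Summing along the path gives

$$
\Delta(\pi^{\rm PI})\le\frac{(1-\rho)^2}{2\rho^2}=\tfrac12\bigl(e^{q\Delta(\pi)}-1\bigr)^2 .
$$

Item 3 follows because $e^z-1\le2z$ on $[0,1]$. ∎

## B Proof of Lemma 5

Let $F^\circ,\pi^\circ,\mu^\circ$ denote $F,\pi^*,\mu^*$ for the vector $\sigma^\circ$. Since $\delta\sigma^\circ\le\sigma\le\sigma^\circ$, we have

$$
\delta F^\circ(v)\le F(v)\le F^\circ(v)\qquad\text{at every node.}\tag{11}
$$

Below the root, $G/F^\circ\in[e^{-\varepsilon},e^\varepsilon]$. Each transition probability of $\nu$ is thus within a factor $e^{2q\varepsilon}$ of that of $\mu^\circ$. A path has at most $2T$ transitions, and $4qT\varepsilon\le1$. Therefore

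$$
\frac{\nu(\ell|v)}{\mu^\circ(\ell|v)},\quad\frac{\pi_0[\ell|v]}{\pi^\circ[\ell|v]},\quad\frac{G(v)}{F^\circ(v)}\quad\text{lie in }[e^{-1},e]\tag{12}
$$

wherever they are defined.

*Item 1.* The action transitions of $\mu^\circ$ are $\pi^\circ$. The chain rule, (5) and (11) give

$$
\begin{aligned}
\Delta_v(\pi^\circ)&\le D_1\bigl(\mu^*(\cdot|v)\,\|\,\mu^\circ(\cdot|v)\bigr)\\
&=\alpha\Delta_v(\pi^\circ)+\mathbb E_{\mu^*(\cdot|v)}\log\frac{F(\ell)}{F^\circ(\ell)}+\log\frac{F^\circ(v)}{F(v)}\\
&\le\alpha\Delta_v(\pi^\circ)+\log(1/\delta).
\end{aligned}
$$

Hence $\Delta(\pi^\circ)\le q\log(1/\delta)$. By (12), $\Delta(\pi_0)\le\Delta(\pi^\circ)+1\le\Delta_0$.

*Item 2.* Summing (5) over the leaves gives $\mathbb EW=Z^\pi(v)/G(v)$. By Lemma 4(1), (11) and (12),

$$
Z^\pi(v)\ge e^{-\Delta_0}\delta F^\circ(v)\ge e^{-2}\delta^{q+1}G(v)\ge aG(v).
$$

Let $\Lambda:=\pi[\ell|v]/\pi^\circ[\ell|v]$. Using (12), then (5) for $\mu^\circ$, and then (11), we obtain

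$$
W\le e^2\frac{\pi[\ell|v]^\alpha F(\ell)}{\mu^\circ(\ell|v)F^\circ(v)}=e^2\Lambda^\alpha\frac{F(\ell)}{F^\circ(\ell)}\le9\Lambda^\alpha .
$$

Multiplying $\mu^\circ(\ell|v)$ by $\Lambda$ replaces its action transitions by $\pi$, which produces another probability distribution. Thus $\mathbb E_{\mu^\circ}\Lambda=1$, and $\mathbb E_\nu\Lambda\le3$ by (12).

If $W>9\lambda$, then $\Lambda>\lambda^{1/\alpha}\ge\lambda$. Consequently,

$$
\mathbb E\bigl[W-\min\{W,9\lambda\}\bigr]\le9\,\mathbb E_\nu\bigl[\Lambda^\alpha\mathbf 1_{\{\Lambda>\lambda\}}\bigr]\le27\lambda^{\alpha-1}=27\lambda^{-1/q}.\qquad∎
$$

## C Proof of Proposition 6

There are at most

$$
\Gamma:=(K+1)\,\delta^{-n}\,T(|\mathbb U||\mathbb Y|)^T
$$

triples consisting of a round, a grid point and a chance node. Choose

$$
m:=\Bigl\lceil\Bigl(\frac{36\lambda}{a\xi}\Bigr)^2\log\frac{2\Gamma}\zeta\Bigr\rceil=N_1^{O(1)} .
$$

### C.1 Accuracy

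Fix $\sigma\in\mathcal G$. All terms in (8) are positive, so all the policies $\pi_k$ are positive. Call round $k$ *accurate* if

$$
|\log\widehat Z_k(v)-\log Z^{\pi_k}(v)|\le\xi\qquad\text{at every chance node }v.
$$

If round $k<K$ is accurate, each probability in $\pi_{k+1}$ is within a factor $e^{2q\xi}$ of the corresponding exact update (6) of $\pi_k$. This changes $\Delta$ by at most $2qT\xi=\varepsilon/(4q)$. We first follow the error as long as the rounds are accurate.

In the first phase, Lemma 4(2) gives $\Delta(\pi_{k+1})\le\alpha\Delta(\pi_k)+(1-\alpha)\varepsilon/4$. By Lemma 5(1),

$$
\Delta(\pi_k)\le\alpha^k\Delta_0+(1-\alpha^k)\varepsilon/4\le\Delta_0\qquad(k\le K_1).
$$

Since $\alpha\le e^{-1/q}$ and $\varepsilon\le1/(4q^2)$, we get $\Delta(\pi_{K_1})\le1/(8q^2)$.

In the second phase, put $z_j:=4q^2\Delta(\pi_{K_1+j})$, so that $z_0\le1/2$. If $z_j\le1/2$, Lemma 4(3) gives

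$$
z_{j+1}\le z_j^2/2+q^2\varepsilon\le\max\{z_j^2,\,2q^2\varepsilon\}\le1/2 .
$$

By induction, $z_j\le\max\{2^{-2^j},2q^2\varepsilon\}$. Hence $\Delta(\pi_k)\le\Delta_0$ throughout, and $\Delta(\pi_K)\le\varepsilon/2$.

We next bound the probability that $k$ is the first inaccurate round. Condition on the samples of all earlier rounds, and suppose those rounds were accurate. Then $\pi_k$ is fixed and satisfies $\Delta(\pi_k)\le\Delta_0$. The ratio $\widehat Z_k(v)/G(v)$ is an average of $m$ independent variables in $[0,9\lambda]$.

By Lemma 5(2), the bias of this average is at most $27\lambda^{-1/q}=a\xi/4$. By Hoeffding's inequality, it deviates from its mean by more than $a\xi/4$ with probability at most

$$
2\exp\bigl(-2m(a\xi/(36\lambda))^2\bigr)\le\zeta/\Gamma .
$$

Otherwise its relative error is at most $\xi/2$, because $Z^{\pi_k}(v)/G(v)\ge a$. Its logarithmic error is then at most $\xi$.

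A union bound shows that, with probability at least $1-\zeta$, all rounds are accurate for all $\sigma\in\mathcal G$. On this event, Lemma 4(1) shows that the output is within a factor $e^{\varepsilon/2+\xi}$ of $F_t(\sigma)$ on the grid. By (7), the logarithmic error at any nonzero input is at most

$$
\varepsilon/2+\xi+\varepsilon/4\le7\varepsilon/8 .
$$

This proves item 3.

### C.2 Size

Call the computation of $\pi_k(\cdot|h)$ the *cell* $(k,h)$. By (8) and (9), the cell $(k+1,h)$ uses the cell $(k,h)$ and the level-$k$ cells on $m|\mathbb U|$ sampled paths. These are at most $1+mT|\mathbb U|$ cells. The output depends on level $K$ in the same way. The number of cells needed is therefore at most

$$
2(1+mT|\mathbb U|)^{K+1}=N_1^{O(\log\log N_1)} .
$$

We list them from the output downward, drawing the samples for a pair $(k,v)$ when it is first needed. This gives the same output distribution as drawing all samples in advance. The list does not depend on $\sigma$, because $\nu$ does not.

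For each sampled path we store $\nu(\ell|v)$, $G(v)$ and the column vector $M_\ell b$. For each cell $(0,h)$ we store $\pi_0(\cdot|h)$. Drawing the paths and computing these data take polynomially many operations and calls to later sketches per cell. Afterward, (8) and (9) use only the stored data and the input, with polynomially many operations per cell. This proves items 1 and 2. ∎

### C.3 Finite precision

Store positive numbers by their logarithms, and mark zeros separately. Products, powers, minima and sums then become additions, scalings, minima and log-sum-exp operations.

In these coordinates, one round of (8)–(9) is $O(T)$-Lipschitz in the maximum norm. The whole computation amplifies errors by at most $(O(T))^{K+1}$. Polylogarithmically many bits after the binary point thus keep the rounding error below $\varepsilon/20$. The number of bits before the point is polynomial in the input length and $\log N_1$.

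Rounding to the grid is the only discontinuous step. By the estimates leading to (7), an absolute error of $\delta/10$ in the ratios $\sigma(x)/(r\sigma^\circ(x))$ changes $F_t$ by a relative amount of at most $\varepsilon/40$. Both errors fit within the margin $\varepsilon/8$ left in Appendix C.1. The final policy is rounded in the same way, within the margin left in the proof of Theorem 3.

Finally, $\nu$ is defined from the computed values of $G$. Each of its transitions can be sampled within total variation $2^{-j}$ in time polynomial in $j$ and the data length. Taking $j=O(N+\log S)$ increases the total failure probability in Theorem 3 by at most $2^{-N-1}$.

## D Proof of Corollary 7

Delete the states that cannot be reached from the support of $p_0$. Write the backup (3) as $F_t=\Phi F_{t+1}$. The operator $\Phi$ is monotone, positively homogeneous and subadditive on nonnegative functions.

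Put $\phi_x(\sigma):=\sigma(x)$ and $f_T:=\Phi^T(\sum_x\phi_x)$, so that $J_T^*=-q\log f_T(p_0)$. Since $f_1\le e^Bf_0$, we have $f_{T+j}\le e^{Bj}f_T$.

Define $A_s(x,x'):=(\Phi^s\phi_{x'})(e_x)$. Every nondecreasing sublinear function $\phi$ satisfies $\max_x\phi(e_x)\phi_x\le\phi\le\sum_x\phi(e_x)\phi_x$. Applying $\Phi^s$ gives

$$
\max_{x'}A_s(x,x')\phi(e_{x'})\le(\Phi^s\phi)(e_x)\le\sum_{x'}A_s(x,x')\phi(e_{x'}).\tag{13}
$$

Draw an edge $x\to x'$ when $A_1(x,x')>0$. By (13), $A_s(x,x')$ is positive exactly when there is a walk of length $s$ from $x$ to $x'$. In that case it lies in $[e^{-Bs},e^{Bs}]$. Every state has an outgoing edge, so the graph has a cycle and

$$
\gamma:=\sup_{s\ge1,\;x}\frac1s\log A_s(x,x)\in[-B,B].
$$

*Upper bound.* If $x$ and $x'$ are in the same strongly connected component, there is a return walk of length $j<n$. Then

$$
A_s(x,x')e^{-Bj}\le A_{s+j}(x,x)\le e^{\gamma(s+j)},
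$$

so $A_s(x,x')\le e^{\gamma s+2Bn}$. For any other pair, $A_s(x,x')\le e^{\gamma s+2Bs}$.

Let $L:=\lceil\sqrt T\rceil$. Split the horizon into at most $L$ blocks of length at most $L$, and apply the right-hand inequality of (13) to each block. From each initial state this produces at most $n^L$ terms. In a nonzero term, fewer than $n$ blocks change the component. Hence

$$
f_T(p_0)\le n^Le^{\gamma T+4BnL}\le e^{\gamma T+5BnL}.
$$

*Lower bound.* Put $g_T:=\max_xf_T(e_x)$. Since $f_T\le g_Tf_0$, we have $g_{s+T}\le g_sg_T$. It follows that

$$
A_s(x,x)^T\le A_{sT}(x,x)\le g_{sT}\le g_T^{\,s},
$$

and so $g_T\ge e^{\gamma T}$. A state attaining $g_T$ is reachable from the support of $p_0$ in some $j<n$ steps. By (13),

$$
e^{Bj}f_T(p_0)\ge f_{T+j}(p_0)\ge e^{-B(j+1)}g_T .
$$

Thus $f_T(p_0)\ge e^{\gamma T-2Bn}$.

Since $L\le2\sqrt T$, the two bounds give the stated rate with $\bar J=-q\gamma$. For the algorithm, apply Theorem 3 with $T=\lceil(20qBn/\varepsilon)^2\rceil$ and accuracy $\varepsilon/2$. ∎

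## E Proof of Proposition 8

Take a formula in conjunctive normal form with $d$ clauses. The hidden state consists of a clause, chosen uniformly at time $0$, and a flag that records whether the assignment so far satisfies it. Variables are assigned by actions or by observed fair coins. The observations reveal nothing about the chosen clause. Costs are zero unless specified.

*Item 1.* Consider a quantified formula with prefix $\exists u_0\forall y_1\cdots\exists u_{T-1}\forall y_T$. Charge the terminal cost $(T+1)d2^T$ if the hidden clause is unsatisfied.

If the formula is true, a deterministic winning policy has $J=0$, so $J^*\le0$. If it is false, every deterministic policy pays the terminal cost with probability at least $2^{-T}/d$. The same holds for randomized policies, which are mixtures of deterministic ones. For $\eta\ge0$, Jensen's inequality gives

$$
J(\pi)\ge\mathbb E\Bigl[C+\sum_t\log\pi(u_t|h_t)\Bigr]\ge T+1-T\log2\ge1 .
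$$

*Item 2.* Let the actions assign all variables, and charge the terminal cost $1$ if the hidden clause is unsatisfied. A satisfiable formula has optimal cost $0$. For an unsatisfiable formula, every policy has cost at least

$$
\frac1\eta\log\Bigl(1-\frac{1-e^\eta}d\Bigr)\ge\frac{1-e^\eta}{|\eta|d}.
$$

*Item 3.* Let coins assign all $k$ variables during the first $k$ steps, in which the two actions have no effect. Add one more step. In that step, action $0$ costs $\kappa$ if the hidden clause is satisfied and $0$ otherwise. Action $1$ always costs $\kappa$.

Put $s:=e^{\eta\kappa}$. Let $\beta$ be the fraction of clauses violated by the random assignment, and let $w:=\beta+(1-\beta)s$. By (3),

$$
2^{-k/q}F_0(p_0)=\mathbb E\,(w^q+s^q)^{1/q}.
$$

If $\beta=0$, then $(w^q+s^q)^{1/q}-w=(2^{1/q}-1)s$. Otherwise $w\ge1/d$, and this difference lies in $[0,s(sd)^{q-1}]$. Therefore

$$
0\le\frac{2^{-k/q}F_0(p_0)-\mathbb Ew}{s}-(2^{1/q}-1)\,\mathbb P(\beta=0)\le(sd)^{q-1}.
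$$

The mean $\mathbb Ew$ can be computed clause by clause. Choose an integer $\kappa=O(k+\log d)$ for which the right-hand side is less than $(2^{1/q}-1)2^{-k-2}$. Then polynomially many bits of $J^*=-q\log F_0(p_0)$ determine $2^k\,\mathbb P(\beta=0)$, which is the number of satisfying assignments. ∎
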